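# ON THE EXACT ASYMPTOTIC RISKS OF ESTIMATORS OF A DENSITY AND ITS DERIVATIVES WHOSE EFFECTIVE KERNELS HAVE FEW SIGN CHANGES

Claude

*Autonomous unpublished manuscript*

The customary kernels of order $r$ for estimating $f^{(p)}(x)$ change sign $r-1$ times if they are one-sided, and $r-2$ times if they are two-sided and $r-p$ is even. This paper considers all estimators, linear or not, whose Hájek projection changes sign no more often than this near $x$. For smooth positive densities, with limits uniform on convex hulls of finitely many densities, we determine exactly which continuous functions of $f(x)$ and $f^{(r)}(x)$ can bound the normalized mean squared error. Among such bounds, the classical formula for the optimal kernel cannot be improved. The least attainable multiple of its minimum over the bandwidth is $\alpha^{-2\alpha}$, where $\alpha=(2p+1)/(2r+1)$. A finite-sample comparison of an arbitrary estimator with its own projection is also obtained for symmetric convex classes.

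*Key words and phrases.* Derivatives of a density, exact asymptotic risk, sign changes, Hájek projection, optimal kernel.

**1. Introduction and preliminaries.** Let $X_1,\dots,X_n$ be independent with unknown density $f$, and let $0\le p<r$ be integers. Singh (1981) found the exact asymptotic mean squared error (MSE) of a class of kernel estimators of $f^{(p)}(x)$. He commented that negative kernel values are the cost of a small bias, and that the best bandwidth calls for a guess of $f/(f^{(r)})^2$. The formula and both comments concern linear estimators. Our purpose is to find the laws for arbitrary estimators that lie behind them.

We first recall the formula, taking $x=0$. Two cases are treated together:

- the *one-sided* case, which is Singh's, where $d=1$ and $I=(0,\infty)$;
- the *two-sided* case, where $d=2$, $I=\mathbb R$ and $r-p$ is even.

Put
$$k=r-d,\quad q=\frac{2p+1}{r-p},\quad \alpha=\frac{2p+1}{2r+1},\quad h=n^{-1/(2r+1)},\quad \varepsilon=h^{r-p}.$$
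Note that $k\ge p$ and $(1-\alpha)q=2\alpha$. Write $m_j(K)=\int u^jK(u)\,du/j!$ and $\|K\|^2=\int K^2$. Let $K$ be bounded, vanish off a bounded part of $I$, and satisfy
$$m_j(K)=\delta_{jp},\qquad 0\le j<r,\tag{1.1}$$
with $m_r(K)\ne0$. Put $K_c(u)=c^{-p-1}K(u/c)$. For smooth $f$, the estimator $n^{-1}\sum h^{-p-1}K_c(X_i/h)$ satisfies
$$\varepsilon^{-2}\,\mathrm{MSE}\to\beta^2s^2+\kappa(K)\,a\,\beta^{-q},\qquad a=f(0),\quad s=f^{(r)}(0),\tag{1.2}$$
where $\beta=c^{r-p}|m_r(K)|$ and $\kappa(K)=|m_r(K)|^q\|K\|^2$.

We say that $w$ has *at most $k$ sign changes* on an interval if $\sigma Qw\ge0$ a.e. there, for some $\sigma=\pm1$ and some monic polynomial $Q$ of degree at most $k$ with all its roots in the closed interval. Let $\mathcal K$ consist of the $K\in L^2(I)$ that have at most $k$ sign changes and satisfy $\int|u|^r|K|<\infty$ and (1.1). Put $\kappa=\inf_{\mathcal K}\kappa(K)$.

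Any statistic $T$ of finite variance has a Hájek (1968) projection, described by
$$w_f(y)=\sum_{i=1}^nE_f(T\mid X_i=y).$$
If $\int\psi=0$ and $\psi/f$ is bounded, then
$$\frac{d}{dt}E_{f+t\psi}T\Big|_{t=0}=\int w_f\psi,\qquad \operatorname{Var}_fT\ge n^{-1}\operatorname{Var}_fw_f(X_1).\tag{1.3}$$
The first relation follows by expanding the product density. The second follows from $\operatorname{Var}T\ge\sum\operatorname{Var}E(T\mid X_i)$ and the Schwarz inequality.

Fix the window $U=(-1,1)$ and a $C^\infty$ density $\nu$ with compact support in $(-\infty,-1)$. The *effective kernel* of $T$ at $f$ is $W_f=w_f-\int w_f\nu$. It measures the mean effect of an observation at $y$, relative to a remote one. For the estimator above it equals $h^{-p-1}K_c(y/h)$ when $n$ is large.

We allow every estimator whose effective kernel has at most $k$ sign changes in $U\cap I$ and vanishes on $U\setminus I$. The sign changes may move with $n$ and $f$, so the restriction is not convex. Theorem 2.1 shows that a continuous risk bound $R(a,s)$ is attainable, in the sense of Definition 2.1, if and only if for each $a$ some increasing function $b$ satisfies
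$$b(s)^2+\kappa\,a\,b'(s)^{-q}\le R(a,s)\quad\text{for almost all }s.\tag{1.4}$$
Formula (1.2) corresponds to $b(s)=\beta s$. Admissibility, adaptation and minimax questions in this class thus become questions about one differential inequality, and Corollaries 2.1–2.3 answer them exactly.

For linear estimators, the restriction on sign changes is due to Gasser, Müller and Mammitzsch (1985), extending Epanechnikov (1969). The optimal kernels are known; see also Granovsky and Müller (1991) and, for the one-sided case, Sidorenko and Riedel (1993) and Cheng, Fan and Marron (1997). Without a restriction, (1.2) is not a lower bound; see Brown, Low and Zhao (1997) and Tsybakov (2009, Section 1.2.4). Nor is it enough, when $p=0$, to require that the estimate be nonnegative (Terrell and Scott, 1980).

The use of an information inequality as a differential inequality for the bias goes back to Hodges and Lehmann (1951). For nonparametric bias–variance bounds see Brown and Farrell (1990), Low (1995) and Derumigny and Schmidt-Hieber (2023). Those bounds come from the size of a smoothness class. Ours comes from the sign changes, and arises already in a family with $r+1$ parameters.

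**2. The results.** Fix an open interval $\Sigma\subset\mathbb R$. Let $\mathcal D$ be the set of positive $C^\infty$ densities with $f^{(r)}(0)\in\Sigma$. A *polytope* is the convex hull of finitely many members of $\mathcal D$.

DEFINITION 2.1. A sequence $T_n$ *attains* a continuous function $R$ on $(0,\infty)\times\Sigma$ if the following hold for every polytope $P$.

(a) For all large $n$ and all $f\in P$, the effective kernel of $T_n$ at $f$ has at most $k$ sign changes on $U\cap I$ and vanishes a.e. on $U\setminus I$.

(b) Uniformly in $f\in P$,
$$\varepsilon^{-2}E_f\big(T_n-f^{(p)}(0)\big)^2\le R\big(f(0),f^{(r)}(0)\big)+o(1).$$

We need three lemmas. Write $Q_j$ for the coefficient of $u^j$ in a polynomial $Q$, with $Q_j=0$ for $j<0$. We use the following standard facts about a nonzero $Q$ whose roots are all real.

- A multiple root of $Q'$ is a root of $Q$.
- If the roots are nonnegative, the coefficients alternate strictly in sign from the lowest nonzero one to the leading one.
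- Laguerre's inequality $S'^2\ge SS''$, applied to $S=Q^{(p-2)}$, gives
$$(p-1)Q_{p-1}^2\ge p\,Q_pQ_{p-2},\qquad p\ge2.\tag{2.1}$$

LEMMA 2.1. (Compactness.) (i) *If $K\in\mathcal K$, and $\sigma,Q$ are as in the definition of sign changes, then $\deg Q=k$ and $\sigma m_r(K)>0$.*

(ii) *Let $\|K_n\|$ be bounded and $m_r(K_n)\to\mu\in\mathbb R$. Suppose either that all $K_n\in\mathcal K$, or that $K_n$ vanishes off $I\cap(-A_n,A_n)$, where $A_n\to\infty$, has at most $k$ sign changes there, and satisfies*
$$m_j(K_n)=\delta_{jp}+O(A_n^{j-r}),\qquad j<r.$$
*Then a subsequence converges weakly in $L^2$ to some $K\in\mathcal K$, and $0<|m_r(K)|\le|\mu|$.*

PROOF. (i) Let $\omega_i=\int u^i|QK|$. By (1.1), $\omega_i=\sigma p!\,Q_{p-i}$ for $i<d$, and $\omega_d=\sigma(p!\,Q_{p-d}+t)$. Here $t=r!\,m_r(K)$ if $\deg Q=k$, and $t=0$ otherwise. Since $\omega_0>0$, we have $\sigma Q_p>0$.

If $d=1$, then $\omega_1>0$ and $Q_pQ_{p-1}\le0$. If $d=2$, then $\omega_0\omega_2>\omega_1^2$ and $Q_{p-1}^2\ge Q_pQ_{p-2}$. In both cases $\sigma t>0$.

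(ii) We pass to subsequences freely. We may assume $\sigma Q_nK_n\ge0$, where $Q_n=\prod_{i=1}^k(u-z_i)$ and the $z_i=z_{i,n}\in\bar I$ satisfy $|z_1|\le\dots\le|z_k|\le A_n$. In the first case this holds for a suitable choice of $A_n\to\infty$. In the second, missing roots are placed at $A_n$. The coefficient of $u^j$ in $u^iQ_n$ is $O(A_n^{k+i-j})$, so
$$\int u^i|Q_nK_n|=\sigma p!\,Q_{n,p-i}+O(A_n^{i-d}),\qquad0\le i\le d.\tag{2.2}$$

We show that the roots stay bounded. Suppose $|z_k|\to\infty$. Let $\lambda=\max(1,|z_p|)$, with $\lambda=1$ if $p=0$, and let $Z=\prod_i\max(\lambda,|z_i|)$. Factor by factor, $Q_n(\lambda u)/Z$ converges to a nonzero polynomial $Y$ of degree at least $p$, whose roots are the finite limits of the $z_i/\lambda$.

Multiply (2.2) by $\lambda^{p-i}/Z$. The error becomes $O(A_n^{-d})$ for $i=0$ and $O(1/|z_k|)$ for $i\ge1$. Hence
$$\frac{\lambda^p}{Z}\int(u/\lambda)^i|Q_nK_n|\to\sigma p!\,Y_{p-i},\qquad 0\le i\le d.\tag{2.3}$$

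It follows that $Y_j=0$ for all $j<p$. Indeed, for $d=1$, (2.3) gives $Y_pY_{p-1}\ge0$, and we use the alternation of signs. For $d=2$, the Schwarz inequality gives $Y_{p-1}^2\le Y_pY_{p-2}$. This settles $p=1$. For $p\ge2$ it yields, with (2.1), $Y_{p-1}=Y_pY_{p-2}=0$. Then $0$ is a multiple root of $Y^{(p-1)}$ or of $Y^{(p-2)}$, and so of all lower derivatives.

Thus $z_p/\lambda\to0$ if $p\ge1$, and in every case $\lambda=1$ eventually. By (2.3),
$$Z^{-1}\int|u|^d|Q_nK_n|\to0.\tag{2.4}$$
We may assume that each root either converges or tends to infinity in modulus. At least $p$ converge. Let $F_n(u)=u^p\prod(1-u/z_i)$, the product being over the divergent roots. This polynomial has degree less than $r$ and bounded coefficients, so $\int F_nK_n\to p!$.

Let $N$ be the $\eta$-neighborhood of the set consisting of $0$ and the finite limits of the roots. Off $N$ we have $|F_n|\le C_\eta|u|^d|Q_n|/Z$ for large $n$. Also $\int_N|F_nK_n|\le C\sqrt\eta$, since $\|K_n\|$ is bounded. By (2.4), $p!\le C\sqrt\eta$ for all small $\eta$, which is impossible.

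So $Q_n\to Q$, a monic polynomial of degree $k$. By (2.2), $\int|u|^r|K_n|$ is bounded. A weak limit $K$ therefore satisfies (1.1) and $\sigma QK\ge0$, and belongs to $\mathcal K$. The functions $\sigma u^dQ_nK_n$ are nonnegative, and their integrals over bounded intervals converge to those of $\sigma u^dQK$. Hence
$$\sigma\big(p!\,Q_{p-d}+r!\,m_r(K)\big)\le\lim\int\sigma u^dQ_nK_n=\sigma\big(p!\,Q_{p-d}+r!\,\mu\big).$$
With (i), this gives $0<\sigma m_r(K)\le\sigma\mu$. □

The kernels in the next lemma are the known optimal ones. We include a proof because $\mathcal K$ allows asymmetry and unbounded support.

LEMMA 2.2. (The constant $\kappa$.) *The infimum $\kappa$ is positive and is attained, up to dilation, by exactly one kernel $K^*$. This kernel is a polynomial of degree $r$ on $(0,1)$ if $d=1$, or on $(-1,1)$ if $d=2$, and is zero elsewhere. The roots of the polynomial are the nonzero endpoints and $k$ simple interior points. If $\Pi$ is the Legendre polynomial of degree $r$ for this interval, with $\Pi(1)=1$, and $D=\Pi^{(p)}(0)$, then*
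$$m_r(K^*)=-\frac{(r+p+1)D}{(2r+1)\Pi^{(r)}},\qquad \|K^*\|^2=\frac{2(r-p)^2(r+p+1)D^2}{d\,(2p+1)(2r+1)}.\tag{2.5}$$

PROOF. The criterion $\kappa(K)$ is invariant under dilation. Lemma 2.1, applied to a minimizing sequence with $|m_r|=1$, gives a minimizer $K$ and shows that $\kappa>0$. Let $\sigma QK\ge0$. By Lemma 2.1(i) no root of $Q$ can be dropped, so its $k$ roots are simple and lie in $I$.

The kernel $K$ minimizes $\|H\|^2$ over the cone of $H\in L^2(I)$ with $\sigma QH\ge0$ and $\int|u|^r|H|<\infty$, subject to $m_j(H)=m_j(K)$ for $j\le r$. The moments of the functions $K(1+\phi)$, $|\phi|\le1$, fill a neighborhood of those of $K$. So Lagrange multipliers exist: $K$ minimizes $\int(H^2-2SH)$ over the cone, for some polynomial $S$ of degree at most $r$. Therefore, on $I$, $K=S$ where $\sigma QS>0$, and $K=0$ elsewhere.

Suppose $S$ does not change sign at a root $z$ of $Q$. Then $K$ vanishes on one side of $z$, and $z$ can be moved slightly to that side while keeping $\sigma QK\ge0$. The representation holds for the new $Q$ with the same $S$, since $K$ determines $S$. It gives $K=S$ on the interval passed over, a contradiction.

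Hence $S=QS_1$ with $\deg S_1\le d$. The set $I\cap\{\sigma S_1>0\}$ is nonempty and, as $K\in L^2$, bounded. It is thus an interval, with left end $0$ if $d=1$, and $S$ vanishes at its right end if $d=1$ and at both ends if $d=2$. It contains the $k$ sign changes. Dilate it to length $d$.

For $d=1$, $K$ is now $1-u$ times a polynomial of degree $r-1$, and (1.1) determines it.

In both cases, let $\Pi$ be the Legendre polynomial of the interval, equal to $1$ at the right end, so that $\int\Pi^2=d/(2r+1)$. Put $t=\int K\Pi$ and $m_r=m_r(K)$. We have $\int KF=F^{(p)}(0)+m_rF^{(r)}$ whenever $\deg F\le r$. Taking $F=\Pi$, $u\Pi'$ and $uK'-pK$, and integrating by parts, we get
$$t=D+m_r\Pi^{(r)},\qquad-(r+1)t=pD+rm_r\Pi^{(r)},\qquad-(p+\tfrac12)\|K\|^2=(r-p)m_rK^{(r)}.$$
Since $K^{(r)}=(2r+1)t\,\Pi^{(r)}/d$, these give (2.5).

It remains to locate the interval when $d=2$. Write $\Pi(u)=P_r(u+\xi)$, with $P_r$ the usual Legendre polynomial, and let $y=P_r^{(p)}$. Taking $F=\Pi'$ gives $y'(\xi)=0$. By (2.5), $\kappa(K)$ is an increasing function of $|y(\xi)|$.

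The value $\xi=0$ also yields a member of $\mathcal K$ satisfying (2.5). To see this, take $1-u^2$ times the polynomial of degree at most $r-2$ determined by (1.1) for $j\le r-2$; then $m_{r-1}=0$ by parity.

We finish with Sonin's argument. By the differential equation for $y$, the function $(r-p)(r+p+1)y^2+(1-u^2)y'^2$ has derivative $(4p+2)uy'^2$. Since $y'(0)=0$, we get $|y(\xi)|>|y(0)|$ at every other critical point. Hence $\xi=0$. □

Now fix $a>0$ and $[s_0,s_1]\subset\Sigma$. Let $f_0$ be a positive smooth density equal to $a$ near $0$. Let $\chi$ be smooth and supported in $U$, with $0\le\chi\le1$ and $\chi=1$ near $0$. Put
$$\psi_j(y)=\chi(y)y^j/j!-m_j(\chi)\nu(y),\qquad f_{\theta,s}=f_0+\sum_{j=0}^{r-1}\theta_j\psi_j+s\psi_r .$$
If $\delta$ and the support of $\chi$ are small, the $f_{\theta,s}$ with $\theta\in[-\delta,\delta]^r$ and $s\in[s_0,s_1]$ form a polytope. On it, $f(0)=a+\theta_0$ and $f^{(r)}(0)=s$. Let $\varepsilon B_n(\theta,s)$ and $\varepsilon^2V_n(\theta,s)$ be the bias and variance of $T_n$. The function $B_n$ is a polynomial.

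LEMMA 2.3. (An information inequality.) *Let $T_n$ attain some $R$, and let $\eta,L>0$. For all large $n$, at every point where $|\nabla_\theta B_n|\le L$,*
$$|\partial_sB_n|^q\,(V_n+\eta)\ge\kappa\,(a+\theta_0).$$

PROOF. Suppose the inequality fails along a sequence of such points. Then $\partial_sB_n$ is bounded along it, and we may assume $\partial_sB_n\to\mu$ and $a+\theta_0\to a'$. Let $f$ and $W$ be the density and effective kernel at the $n$th point, and put $K_n(u)=h^{p+1}(\chi W)(hu)$. Since $\int W\nu=0$, (1.3) gives
$$m_j(K_n)=\delta_{jp}+h^{r-j}\partial_{\theta_j}B_n\quad(j<r),\qquad m_r(K_n)=\partial_sB_n .$$
With $\bar W=\int Wf$, it also gives
$$V_n\ge h^{2p+1}\int(W-\bar W)^2f .\tag{2.6}$$

Now $V_n$ is bounded, and $\bar W=-\int(W-\bar W)\nu$. So $h^{2p+1}\bar W^2$ is bounded, by the Schwarz inequality. Hence $\|K_n\|$ is bounded and $h^{p+1}\bar W\to0$. Lemma 2.1, with $A_n=1/h$, gives a weak limit $K\in\mathcal K$ with $0<|m_r(K)|\le|\mu|$.

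Restrict the integral in (2.6) to $|y|\le Ah$, and let first $n$ and then $A$ tend to infinity. This gives $\liminf V_n\ge a'\|K\|^2$. Thus
$$\liminf|\partial_sB_n|^q(V_n+\eta)\ge\kappa a'+\eta|\mu|^q>\kappa a',$$
a contradiction. □

THEOREM 2.1. (Exact description of the attainable risks.) *A continuous function $R$ on $(0,\infty)\times\Sigma$ is attainable if and only if, for every $a>0$, there is an increasing function $b$ on $\Sigma$ satisfying* (1.4).

PROOF OF NECESSITY. Lemma 2.3 applies only where $\nabla_\theta B_n$ is bounded. We find such points by penalization, a device from the theory of viscosity solutions (Crandall, Ishii and Lions, 1992).

Use the family above, and let $C$ bound $|B_n|$ and $V_n$ for large $n$. Define
$$b_M^+(s)=\max_\theta\{B_n(\theta,s)-M|\theta|^2\},\qquad b_M^-(s)=\min_\theta\{B_n(\theta,s)+M|\theta|^2\}.$$
These functions are Lipschitz, and $-C\le b_M^-\le b_M^+\le C$. An extremal $\theta$ has $|\theta|^2\le2C/M$. For large $M$ it is therefore interior, and there $|\nabla_\theta B_n|=2M|\theta|$.

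Fix $\eta>0$ and an integer $J\ge16C^2(s_1-s_0)/\eta^2$. Choose first $M_0$ and then $n$ large. By Lemma 2.3, Definition 2.1(b) and the continuity of $R$,
$$B_n^2+\kappa a|\partial_sB_n|^{-q}\le R(a,s)+4\eta\tag{2.7}$$
at every extremal $\theta$, for all $s$ and all $M\in[M_0,2^JM_0]$.

Next we control the penalty. Put $\Delta_M=(b^+_{M/2}-b^+_M)+(b^-_M-b^-_{M/2})$. Both terms are nonnegative, and an extremal $\theta$ has $M|\theta|^2\le2\Delta_M(s)$. The sum of $\Delta_M$ over $M=2M_0,4M_0,\dots,2^JM_0$ is at most $4C$. So for one of these $M$ we have $4C\Delta_M\le\eta$ outside a set of measure at most $\eta$. Fix this $M$ and drop it from the notation.

Where $b^\pm$ is differentiable, its derivative equals $\partial_sB_n$ at an extremal $\theta$. Also $|B_n^2-(b^\pm)^2|\le4C\Delta_M$ there. Hence, outside a set of measure at most $\eta$,
$$(b^\pm)^2+\kappa a|(b^\pm)'|^{-q}\le R(a,s)+5\eta.\tag{2.8}$$

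We now produce a monotone function. At an interior local maximum of $b^+$ we would have $\partial_sB_n=0$ at the extremal $\theta$, contrary to (2.7). So $b^+$ decreases up to some point $t^+\in[s_0,s_1]$ and increases after it. Likewise $b^-$ increases up to some $t^-$ and decreases after it.

If $t^+\le t^-$, take $b^-$ to the left of $t^+$ and $b^+$ to the right. Otherwise take $-b^+$ to the left of $t^+$ and $-b^-$ to the right. Since $b^-\le b^+$, the result is increasing in either case, and it satisfies (2.8).

Do this with $\eta=2^{-j}$ on intervals exhausting $\Sigma$. The resulting increasing functions are locally uniformly bounded, by (2.8). By Helly's theorem a subsequence converges pointwise to a nondecreasing $b$. Almost every $s$ lies in only finitely many exceptional sets. So $b^2\le R(a,\cdot)$ a.e., and Fatou's lemma gives
$$b(t)-b(t')\ge\int_{t'}^t\Big(\frac{\kappa a}{R(a,s)-b(s)^2}\Big)^{1/q}ds,\qquad t'<t .$$
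Differentiation gives (1.4). □

PROOF OF SUFFICIENCY. *Reduction.* Write $\xi=(a,s)$ and $\xi_f=(f(0),f^{(r)}(0))$. Let $\Omega_j$ be compact rectangles whose interiors increase to $(0,\infty)\times\Sigma$. Let $\mathcal D_j$ consist of the $f\in\mathcal D$ with $\xi_f\in\Omega_j$ and $|f^{(i)}|\le j$ on $U$ for $i\le r+1$. Every polytope lies in some $\mathcal D_j$.

It suffices to construct, for each $j$, estimators which for large $n$ have the required sign pattern, and normalized risk at most $R+2/j$, throughout $\mathcal D_j$. We then let $j$ grow slowly with $n$. Fix $j$. All bounds below are uniform on $\mathcal D_j$.

There is a smooth $b(a,s)$ near $\Omega_j$ such that
$$\beta:=\partial_sb>0,\qquad b^2+\kappa a\beta^{-q}\le R+1/j.\tag{2.9}$$
Indeed, $b^2+\kappa a\beta^{-q}$ is convex in $(b,\beta)$ and decreasing in $\beta$. By Jensen's inequality, mollifying the solution of (1.4) for one value of $a$ gives (2.9) for all nearby values. A partition of unity in $a$ combines finitely many such solutions.

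Put $b_0=b-s\beta$. Modify $\beta$ and $b_0$ away from a neighborhood of $\Omega_j$ so that they are smooth and bounded on $\mathbb R^2$, with bounded gradients and $\inf\beta>0$. Let $\sigma$ be the sign of $m_r(K^*)$, and define $c(\xi)$ by $c^{r-p}|m_r(K^*)|=\beta(\xi)$.

*The estimator.* Choose smooth $L_0,\dots,L_r$ with $m_l(L_i)=\delta_{il}$ for $l\le r$, supported in $(0,c_0)$, where $c_0<\frac12\min(1,\inf c)$. Let $n_1=\lfloor\sqrt n\rfloor$ and $g=n^{-1/(8r+16)}$, so that $h/g\to0$. Define a pilot estimator by
$$\ell(y)=\big(g^{-1}L_0(y/g),\ g^{-r-1}L_r(y/g)\big),\qquad\hat\xi=n_1^{-1}\sum_{i\le n_1}\ell(X_i).$$
Its bias is $O(g)$. By Hoeffding's inequality, $|\hat\xi-\xi_f|\le Cg$ outside an *exceptional event* of probability $O(\exp(-n^{1/4}/C))$. Also $E|\hat\xi-\xi_f|=O(g)$ and $\sup|\ell|/n_1=O(g)$.

The pilot could introduce sign changes of its own. To cover them we add a thin tail with vanishing moments:
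$$\tau(y)=\sigma\varepsilon g^{-r-1/2}\tanh^k(y/h)\,\mathbf 1\{y\in I,\ |y|<g\},$$
$$\tilde\tau(y)=\tau(y)-\sum_{i=0}^rm_i(\tau)h^{-i-1}L_i(y/h).$$
Thus $m_i(\tilde\tau)=0$ for $i\le r$, and
$$h^{p-i}m_i(\tau)=O\big(g^{1/2}(h/g)^{r-i}\big)=o(1).\tag{2.10}$$
The estimator is
$$T_n=\frac1{n-n_1}\sum_{i>n_1}\Big\{h^{-p-1}K^*_{c(\hat\xi)}(X_i/h)+\tilde\tau(X_i)\Big\}+\sigma\varepsilon\,b_0(\hat\xi).$$

*Its risk.* Let $\rho$ be $f$ minus its Taylor polynomial of degree $r$ at $0$. On $U$ we have $|\rho(y)|\le C|y|^{r+1}$ and $|\rho'(y)|\le C|y|^r$. The conditional mean of $T_n$ given $\hat\xi=\xi$ is
$$\Gamma(\xi)=f^{(p)}(0)+\sigma\varepsilon\{\beta(\xi)f^{(r)}(0)+b_0(\xi)\}+(ch)^{-p}\int K^*(u)\rho(chu)\,du+\int\tilde\tau\rho,$$
where $c=c(\xi)$. The third term and its gradient are $O(\varepsilon h)$. The fourth is $o(\varepsilon)$ and does not depend on $\xi$. Near $\xi_f$ the expression in braces is $b(\xi)+\beta(\xi)(f^{(r)}(0)-s)$, whose derivative in $s$ is $\partial_s\beta(\xi)(f^{(r)}(0)-s)$. Consequently, for all $\xi$,
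$$\nabla\Gamma=O(\varepsilon),\qquad\partial_s\Gamma=O\big(\varepsilon(|\xi-\xi_f|+h)\big).\tag{2.11}$$

Moreover $\varepsilon^{-2}E(\Gamma(\hat\xi)-f^{(p)}(0))^2\to b(\xi_f)^2$. The $L^2$ norm of $h^{p+1}\tau(h\,\cdot)$ is $O(h^{r+1/2}g^{-r})$, so by (2.10) that of $h^{p+1}\tilde\tau(h\,\cdot)$ tends to zero. The expected conditional variance is therefore at most $\varepsilon^2\{\kappa f(0)\beta(\xi_f)^{-q}+o(1)\}$. The risk bound follows from (2.9).

*Its sign changes.* For large $n$ the effective kernel is
$$W_f(y)=h^{-p-1}EK^*_{c(\hat\xi)}(y/h)+\tilde\tau(y)+G(y),$$
$$G(y)=n_1E\{\Gamma(\xi'+\ell(y)/n_1)-\Gamma(\xi')\},\qquad\xi'=n_1^{-1}\sum_{i<n_1}\ell(X_i).$$
It vanishes off $I\cap(-g,g)$. By (2.11),
$$|G|\le C\varepsilon g^{-r},\qquad|G'|\le C\varepsilon g^{-r-2}.\tag{2.12}$$
Let $c_f=c(\xi_f)$, and choose $z\in(\frac12,1)$ larger than the moduli of the interior roots of $K^*$.

First consider $u\in I$ with $|u|\le zc_f$. Here $h^{p+1}W_f(hu)-K^*_{c_f}(u)$ tends to zero uniformly, and so does its Lipschitz constant. For the terms $\tilde\tau$ and $G$ this follows from the definition of $\tau$, (2.10) and (2.12). For the first term, outside the exceptional event $K^*_{c(\hat\xi)}$ is a polynomial on this range, with coefficients close to those of $K^*_{c_f}$. On the exceptional event it is still uniformly bounded and Lipschitz. Since $K^*_{c_f}$ has $k$ simple roots in this range and none at its ends, $W_f(hu)$ has exactly $k$ zeros there.

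Next consider $y\in I$ with $zc_fh\le|y|<g$. Here $\tilde\tau=\tau$ has the sign of $\sigma y^k$ and modulus at least $\varepsilon g^{-r-1/2}/C$. Outside the exceptional event, $K^*_{c(\hat\xi)}(y/h)$ has the same sign or is zero, by Lemma 2.1(i). Both $G$ and the contribution of the exceptional event are $o(\varepsilon g^{-r-1/2})$. So $W_f$ has no zero in this range, and it has at most $k$ sign changes in all. □

The first consequence is that Singh's formula, with the optimal kernel and any bandwidth constant, cannot be improved by a nonlinear estimator.

COROLLARY 2.1. (Admissibility of the classical formula.) *Let $\Sigma=\mathbb R$, $\beta>0$ and $A_\beta(a,s)=\beta^2s^2+\kappa a\beta^{-q}$. Then $A_\beta$ is attainable. If $R\le A_\beta$ is attainable, then $R=A_\beta$.*

PROOF. The first claim is the case $b(s)=\beta s$. For the second, let $b$ satisfy (1.4), and put $v=b-\beta s$ and $C=q\kappa a\beta^{-q-1}$. Convexity of $t^{-q}$ gives $Cv'-2\beta sv\ge v^2$ a.e. Thus $Cv\exp(-\beta s^2/C)$ has derivative at least $v^2\exp(-\beta s^2/C)$ a.e., and its singular part is nondecreasing. It tends to $0$ at $\pm\infty$, because $b^2\le A_\beta$ a.e. Hence $v=0$, and (1.4) gives $R\ge A_\beta$. □

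A perfect guess of $f/(f^{(r)})^2$ gives the risk
$$A_*(a,s)=\inf_\beta A_\beta(a,s)=C_\alpha(\kappa a)^{1-\alpha}|s|^{2\alpha},\qquad C_\alpha=\alpha^{-\alpha}(1-\alpha)^{\alpha-1}.$$

COROLLARY 2.2. (Exact cost of not knowing the bandwidth.) *Let $\Sigma=\mathbb R$ or $(0,\infty)$. Then $\lambda A_*$ is attainable if and only if $\lambda\ge\alpha^{-2\alpha}$.*

PROOF. For $b(s)=v\,\mathrm{sgn}(s)|s|^\alpha$ with $v>0$, the left side of (1.4) is $|s|^{2\alpha}\{v^2+\kappa a(\alpha v)^{-q}\}$. Its minimum over $v$ is $\alpha^{-2\alpha}A_*(a,s)$. This proves sufficiency.

Suppose (1.4) holds with $R=\lambda A_*$ and $\lambda<\alpha^{-2\alpha}$. The function $v(t)=e^{-\alpha t}b(e^t)$ is bounded. For almost all $t$, the pair $(v,\alpha v+v')$ lies in the closed set
$$\{(v,w):\ w>0,\ v^2+\kappa aw^{-q}\le\lambda A_*(a,1)\}.$$
By the minimization just made, this set misses $\{w\le\alpha v\}$. Since $v$ is bounded on it, $w-\alpha v\ge\eta$ there for some $\eta>0$. So $v'\ge\eta$ a.e. As the singular part of $v$ is nondecreasing, $v$ is unbounded, a contradiction. □

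COROLLARY 2.3. (Exact minimax constant.) *Let $\Sigma=(-L,L)$. A continuous function $R(a)$, not depending on $s$, is attainable if and only if for all $a$*
$$R(a)\ge(\kappa a)^{1-\alpha}L^{2\alpha}\Big(\int_0^1(1-t^2)^{1/q}dt\Big)^{-2\alpha}.$$

PROOF. Inequality (1.4) says that $b^2<R$ and $(R-b^2)^{1/q}b'\ge(\kappa a)^{1/q}$ a.e. Integration over $\Sigma$ gives
$$\int_{-\sqrt R}^{\sqrt R}(R-t^2)^{1/q}dt\ge2L(\kappa a)^{1/q},$$
which is the stated condition. Conversely, under this condition the solution of $(R-b^2)^{1/q}b'=(\kappa a)^{1/q}$ with $b(0)=0$ exists throughout $\Sigma$. □

Penalizing the bias also gives a result for every sample size and every sample space. In Gaussian models over convex classes, *some* affine estimator of a linear functional is nearly minimax (Donoho and Liu, 1991). We show that, over a symmetric convex class of densities, an estimator is nearly matched by one of *its own* projections. Any restriction on the shape of the projections is therefore inherited by the affine estimator.

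THEOREM 2.2. (Finite-sample linearization.) *Let $\mathcal F=f_0+\mathcal G$ be a set of densities, where $\mathcal G=-\mathcal G$ is convex and closed in $L^1$. Let $\gamma\in(0,1]$ satisfy $|\psi|\le\gamma f_0$ for all $\psi\in\mathcal G$; the value $\gamma=1$ always does. Let $\Lambda$ be a linear functional, and let $T$ be an estimator with*
$$0<R_T:=\sup_{f\in\mathcal F}E_f(T-\Lambda f)^2<\infty.$$
*Then there are $f\in\mathcal F$ and a constant $c$ such that $c+n^{-1}\sum w_f(X_i)$ has maximum MSE over $\mathcal F$ at most*
$$(\coth^21+6\gamma)\,R_T .$$
*For no $\gamma$ can the factor be replaced by a number below $\coth^21=1.724\ldots$.*

PROOF. Let $|\cdot|_{\mathcal G}$ be the norm with unit ball $\mathcal G$. In this norm $\mathcal G$ is complete, being closed and bounded in $L^1$. The map $\psi\mapsto E_{f_0+\psi}T$ is bounded and Lipschitz on $\mathcal G$. As $R_T<\infty$, $\Lambda$ is bounded on $\mathcal G$. So the bias $B(\psi)$ at $f_0+\psi$ is continuous. Changing signs if necessary, assume $B(0)\ge0$.

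Put $\phi(t)=\sqrt{R_T}\,\sinh t/\sinh1$ and $\Phi(\psi)=B(\psi)-\phi(|\psi|_{\mathcal G})$. This is a bounded continuous function on a complete metric space. For any $\eta>0$, Ekeland's (1974) principle gives $\psi\in\mathcal G$ with
$$\Phi(\psi)\ge\Phi(0)+\eta|\psi|_{\mathcal G},\qquad\Phi(\psi')\le\Phi(\psi)+\eta|\psi'-\psi|_{\mathcal G}\quad(\psi'\in\mathcal G).$$
Since $\Phi\le0$ on the unit sphere, $t=|\psi|_{\mathcal G}<1$. Let $f=f_0+\psi$.

The first inequality gives $B(\psi)\ge\phi(t)$, so $\operatorname{Var}_fT\le R_T-\phi(t)^2$. The second, with (1.3), gives $|\int w_f\psi'-\Lambda\psi'|\le\phi'(t)+\eta$ for all $\psi'\in\mathcal G$. Choose $c$ to make the affine estimator unbiased at $f_0$. Every member of $\mathcal F$ is at most $(1+\gamma)f/(1-\gamma t)$, so its maximum MSE is at most
$$(\phi'(t)+\eta)^2+\Big(1+\frac{2\gamma}{1-t}\Big)\big(R_T-\phi(t)^2\big).$$
Now $\phi'^2+R_T-\phi^2=R_T\coth^21$. By convexity of $\phi^2$, $R_T-\phi(t)^2\le2(1-t)R_T\coth1$. As $4\coth1<6$, a small $\eta$ gives the bound.

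For the last assertion let $X=(Y,Z)$, where $Y$ and $Z$ are independent signs with $EY=\gamma s$, $|s|\le1$, and $EZ=0$. Take $\Lambda=0$, $\phi(s)=\sinh s/\sinh1$, $\zeta=(1-\phi^2)_+^{1/2}$ and
$$T=\phi(\bar Y/\gamma)+\zeta(\bar Y/\gamma)\sqrt n\,\bar Z .$$
Then $R_T\to1$. At the parameter $s$,
$$w_f(y,z)=\text{const}+Ay+\sqrt n\,z\,E_s\{\zeta(\bar Y/\gamma)\mid Y_1=y\},\qquad\gamma A=\frac d{ds}E_s\phi(\bar Y/\gamma).$$
Uniformly in $s$, the conditional expectation tends to $\zeta(s)$, and $\gamma A\to\phi'(s)$ by the convergence of derivatives of Bernstein polynomials. Whatever $c$ is, the affine estimator has, at one of the parameters $\pm1$, MSE at least $\phi'(s)^2+\zeta(s)^2-o(1)=\coth^21-o(1)$. □

**3. Concluding remarks.** By Theorem 2.1, $R=0$ is not attainable. So no estimator with at most $k$ sign changes has MSE of smaller order than $n^{-2(r-p)/(2r+1)}$ uniformly on polytopes, although the densities are infinitely differentiable. With $k+d$ sign changes, a kernel of order $r+d$ does achieve a smaller order. In this sense Singh's first comment holds for all estimators: each gain in order must be paid for by further oscillation of the effective kernel.

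Corollary 2.2 gives the value of the guess in his second comment. The factor $\alpha^{-2\alpha}$ is $3^{2/3}\approx2.08$ for $p=0$, $r=1$, and $5^{2/5}\approx1.90$ for $p=0$, $r=2$. It never exceeds $e^{2/e}<2.09$. Bandwidths estimated from the data, as in Woodroofe (1970), aim at the risk $A_*$ itself. Any procedure that reaches it uniformly on polytopes must violate condition (a), even if it only ever uses the kernel $K^*$.

Two features of Definition 2.1 limit these conclusions. The sign condition concerns the mean effect of an observation, not its effect in each sample. Also, the risk bounds are uniform on polytopes, so superefficiency at exceptional densities is not excluded.
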